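# Below the Dominating Discount the Maximum Principle Can Be Abnormal on Any $G_\delta$ Set of Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dominating discount condition ensures that the infinite-horizon maximum principle is normal for all discount rates above an explicit threshold. We determine what can happen below it. Consider strictly concave autonomous linear-quadratic problems with compact convex control constraints, finite optimal values and spectral abscissa $\lambda>0$. A set of positive numbers is the set of abnormal rates of such a problem if and only if it is a $G_\delta$ subset of $(0,2\lambda]$. For autonomous control-affine problems on a bounded invariant domain, whose trajectories separate with exponent at most $\lambda$, the same holds with $(0,\lambda]$. There a single polynomial problem yields all these sets as its initial state varies. In particular, below the threshold a problem can be normal exactly at the rational rates. In contrast, a piecewise analytic periodic process of a polynomial problem changes its type only finitely often in any bounded range of rates. This fails already for two frequencies.

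**Keywords:** infinite horizon, Pontryagin maximum principle, dominating discount, abnormal problems.

**AMS (MOS) subject classification:** 49K15, 49N10, 91B62

## 1 Introduction

In economic applications of optimal control the adjoint variable serves as a system of shadow prices. This interpretation requires the maximum principle to be normal, that is, the multiplier of the utility functional must be nonzero. On an infinite horizon normality may fail even when the terminal state is free, as Halkin [8] observed.

The usual remedy is to discount heavily. Aubin and Clarke [4] proved normality for linear autonomous systems when the discount rate $\rho$ exceeds $(r+1)\lambda$. Here $\lambda$ is the growth rate of the system and $r$ is the growth order of the marginal utility. Aseev and Kryazhimskii [1] treated nonlinear systems and gave a Cauchy-type formula for the adjoint variable. Aseev and Veliov [2] obtained this formula for non-autonomous problems under the *dominating discount* condition
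$$\rho>\rho_0:=\lambda+r\max\{\lambda,\mu\},\tag{1}$$
where $\mu$ bounds the growth rate of the optimal trajectory.

Later work replaced (1) by an integrable majorant (see the survey [3]) or by conditions on the gradients of the truncated functional [5, 9]. Khlopin [10] found boundary conditions which need no asymptotic assumptions but admit abnormal multipliers. He also showed that the Cauchy-type integral may converge and still give a wrong adjoint variable [9, Section 3.2]. These results, and the examples of abnormality known to us, do not describe how normality of a given problem depends on $\rho$ below $\rho_0$.

One might expect every problem to have its own critical rate, of which (1) is only an estimate. One might at least expect the abnormal rates to form a few intervals. We show that neither is true. In two standard classes of problems we find all possible sets of abnormal rates: they are exactly the $G_\delta$ subsets of $(0,\rho_0]$. Thus, apart from this topological property, the dominating discount theorem is all that can be said about the set of abnormal rates. One of the two classes is the strictly concave linear-quadratic one, where a problem is given by finitely many numbers.

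In our examples an unstable stock makes the zero control optimal. At a sparse sequence of instants an activity becomes profitable, but only if $\rho$ lies in a short interval attached to that instant. Prices that deter the activity exist exactly when $\rho$ lies in finitely many of these intervals. The whole list of intervals is stored in three frequencies.

Several ingredients have precedents. Profitability on an interval of rates is the reswitching effect of capital theory [12]. Diophantine approximation is known to govern sign problems for linear recurrences [11]. Infinite data are stored in the initial state of a polynomial differential equation in [6]. Our examples are special, and we claim neither that they are generic nor that their dimensions are minimal.

Section 2 contains the two characterizations, which are proved in Section 3. Section 4 deals with general growth rates and with scalar controls, and Section 5 with periodic processes. An explicit economic example is given in Section 6.

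## 2 Statement of the problem and main results

Let $G\subset R^n$ be open and convex, let $U\subset R^m$ be nonempty, compact and convex, and let $x_0\in G$. For $\rho>0$ consider the problem $(P_\rho)$:
$$J_\rho(u)=\int_0^\infty e^{-\rho t}g(t,x(t),u(t))\,dt\to\max,\tag{2}$$
$$\dot x(t)=f(t,x(t),u(t)),\qquad x(0)=x_0,\qquad u(t)\in U.\tag{3}$$
All measurable $U$-valued controls are admissible. In the problems that we optimize, trajectories exist in $G$ on $[0,\infty)$, the utility $g$ is bounded above, and the optimal value is finite. Optimality is understood in the usual sense.

Put $H(t,x,u,\xi)=g(t,x,u)+\langle\xi,f(t,x,u)\rangle$.

**Definition 1:** *An admissible pair $(x_*,u_*)$ is normal at the rate $\rho$ if there is a locally absolutely continuous function $\xi$ such that, for almost all $t\ge0$,*
$$\dot\xi=\rho\xi-H_x(t,x_*,u_*,\xi),\tag{4}$$
$$H(t,x_*,u_*,\xi)=\max_{u\in U}H(t,x_*,u,\xi).\tag{5}$$
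*The abnormal set of the problem consists of all $\rho>0$ for which no optimal pair of $(P_\rho)$ is normal.*

The definition imposes no condition at infinity, so abnormality is meant in its strongest sense. In the examples of Theorems 1 and 2 the normal multipliers nevertheless satisfy both standard transversality conditions: for $\psi(t)=e^{-\rho t}\xi(t)$,
$$\psi(t)\to0,\qquad\langle\psi(t),x_*(t)\rangle\to0\qquad(t\to\infty).\tag{6}$$

We use the following special case of [2, Theorem 1]. Let $\mu,r\ge0$, and let an optimal pair $(x_*,u_*)$ satisfy, with some constant $c$:

* **(A1)** $f,g,f_x,g_x$ are continuous, and bounded when $(t,x,u)$ ranges over a bounded set.
* **(A2)** $|x_*(t)|\le ce^{\mu t}$, and $|g_x(t,x,u_*(t))|\le c(1+|x|^r)$ for $x\in G$.
* **(A3)** For $\zeta$ near $x_0$, the trajectory issuing from $\zeta$ under $u_*$ exists in $G$ on $[0,\infty)$ and differs from $x_*(t)$ by at most $c|\zeta-x_0|e^{\lambda t}$.

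Then the pair is normal, provided that (1) holds.

Fix $\lambda>0$. We consider two classes of autonomous problems.

**Class $\mathcal L(\lambda)$:** *$G=R^n$ and $f=Ax+Bu$, where $\lambda$ is the largest real part of an eigenvalue of $A$. The utility $g$ is a negative definite quadratic form in $(x,u)$. The optimal value is finite for every $\rho>0$.*

**Class $\mathcal B(\lambda)$:** *$G$ is bounded and is invariant under all admissible controls. The functions $f,g$ are affine in $u$, with coefficients of class $C^1$ near $\overline G$. For each $\varepsilon>0$ there is $c_\varepsilon$ such that the trajectories issuing from $x_0$ and from any $\zeta\in G$, under the same admissible control, differ by at most $c_\varepsilon|\zeta-x_0|e^{(\lambda+\varepsilon)t}$.*

**Theorem 1.** *A set $E\subset(0,\infty)$ is the abnormal set of a problem in $\mathcal L(\lambda)$ if and only if it is a $G_\delta$ subset of $(0,2\lambda]$. Each such set is realized with $n=12$ and*
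$$U=\{u\in[0,1]^3:\ u_1^2\le u_2u_3\}.\tag{7}$$
*In this realization, for all $\rho\in(0,2\lambda]$ the unique optimal control is $u_*\equiv0$ and its trajectory is bounded. For $\rho\in(0,2\lambda]\setminus E$ there is an adjoint variable satisfying (4)–(6).*

**Theorem 2.** *A set $E\subset(0,\infty)$ is the abnormal set of a problem in $\mathcal B(\lambda)$ if and only if it is a $G_\delta$ subset of $(0,\lambda]$. There are a fixed domain $G\subset R^{13}$ and fixed polynomials $f,g$, with $U=[0,1]$, for which each such set is realized by a suitable $x_0\in G$. For $\lambda=1$ the polynomials have integer coefficients. For these initial states and all $\rho\in(0,\lambda]$ the unique optimal control is $u_*\equiv0$. For $\rho\in(0,\lambda]\setminus E$ there is an adjoint variable satisfying (4)–(6).*

For instance, $E$ can be the whole interval, a single point, a Cantor set, or the set of all irrational points of the interval. It cannot be the set of all rational points.

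One may also choose $E$ dense and of measure zero. The problem is then normal at almost every rate. Yet no sufficient condition for normality that is inherited by larger rates along the same process holds at any rate below the threshold. The integrable majorant condition of [3] is of this kind.

## 3 Proof of the main results

### 3.1 Necessity

Consider a problem from either class. Subtracting a constant, we may assume $g\le0$. Let $\rho_k\to\rho>0$. We need two facts.

(a) *Every sequence of admissible controls $u_k$ has a subsequence converging weakly, in each $L^2(0,T)$, to an admissible control $u$. Along it, $\limsup J_{\rho_k}(u_k)\le J_\rho(u)$.*

The first claim holds because $U$ is compact and convex. Since $f$ is affine in $u$, the trajectories $x_k$ converge locally uniformly to the trajectory $x$ of $u$. Concavity of $g$ in $u$ gives the inequality for the integrals over $[0,T]$. It remains to use $g\le0$ and let $T\to\infty$. Taking $\rho_k=\rho$, we see in particular that optimal controls exist.

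(b) *If $J_\rho(v)>-\infty$, then $J_{\rho_k}(v)\to J_\rho(v)$.*

In $\mathcal B(\lambda)$ this is clear. In $\mathcal L(\lambda)$, boundedness of $v$ and the variation of constants formula show that the trajectory is $e^{At}a+O((1+t)^n)$, with $a$ in the unstable subspace of $A$. If $a=0$, the functional is finite at all positive rates. Otherwise the norm of the trajectory is comparable to $t^je^{\beta t}$ for large $t$, with some $\beta>0$ and integer $j\ge0$. The functional is then finite exactly at the rates above $2\beta$. In both cases it is finite on an open set of rates, and dominated convergence gives (b).

Let $N_p$ be the set of rates at which some optimal pair satisfies (4), (5) with $|\xi(0)|\le p$. We show that $N_p$ is closed in $(0,\infty)$.

Take $\rho_k\in N_p$ with corresponding triples $(x_k,u_k,\xi_k)$. Pass to a subsequence as in (a) for which $\xi_k(0)$ converges. For every $v$ with $J_\rho(v)>-\infty$,
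$$J_\rho(u)\ge\limsup J_{\rho_k}(u_k)\ge\lim J_{\rho_k}(v)=J_\rho(v),$$
so $u$ is optimal. The coefficients of (4) are affine in the control. Hence $\xi_k$ converges locally uniformly to a solution $\xi$ of (4) along $(x,u)$. For every admissible $v$ and every $T$ we have
$$\int_0^TH(x_k,u_k,\xi_k)\,dt\ge\int_0^TH(x_k,v,\xi_k)\,dt.$$
By concavity in the control this inequality passes to the limit, which gives (5). Thus $N_p$ is closed, and the abnormal set $(0,\infty)\setminus\bigcup_{p\ge1}N_p$ is a $G_\delta$ set.

Finally, fix $\varepsilon>0$. In $\mathcal L(\lambda)$ every optimal pair satisfies (A1)–(A3) with $r=1$ and with $\lambda+\varepsilon$ in place of both $\lambda$ and $\mu$. In $\mathcal B(\lambda)$ it does so with $r=0$ and the exponent $\lambda+\varepsilon$. By [2], the abnormal set lies in $(0,2\lambda]$ and $(0,\lambda]$, respectively.

### 3.2 Storing a $G_\delta$ set in three frequencies

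For $\theta\in[1,2]$ and real $\kappa$ put
$$R(\kappa,\theta)=\frac{\theta+i\kappa}{\theta-i\kappa}=e^{2i\arctan(\kappa/\theta)},\qquad\text{so that}\qquad 1+R(\kappa,\theta)=\frac{2i\theta}{\kappa+i\theta}.\tag{8}$$
Given $\theta_0,\theta_1,\theta_2$, define
$$\gamma(t)=2-\cos t-\cos(\theta_0t-2\pi\sqrt2),$$
$$s(\kappa,t)=\operatorname{Re}\big(R(\kappa,\theta_1)e^{i\theta_1t}\big)-2\cos\theta_2t.$$
Note that $0\le\gamma\le4$ and $|s|\le3$.

**Lemma 1.** *Let $K>0$ and let $F\subset[0,K]$ be a $G_\delta$ set. There are $\theta_0,\theta_1,\theta_2\in(1,2)$ with the following properties.*

(i) *$\gamma(t)>0$ for all $t\ge0$.*

(ii) *If $\kappa\in F$, there are arbitrarily large $t$ with $\gamma(t)\le e^{-t^2}$ and $s(\kappa,t)\ge t^{-1/2}$.*

(iii) *If $\kappa\in[0,K]\setminus F$, then for every sufficiently large $t$ either $\gamma(t)\ge t^{-5}$ or $s(\kappa,t)\le-t^{-1/2}$.*

**Proof.** We write $\|a\|$ for the distance from $a$ to the nearest integer.

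*Step 1: the instants.* The numbers $\theta_0\in(1,2)$ for which
$$\|k\theta_0-\sqrt2\|<e^{-40k^2}\tag{9}$$
holds for infinitely many positive integers $k$ form a dense $G_\delta$ set. Choose $\theta_0$ in this set so that $k\theta_0-\sqrt2$ is never an integer; this excludes only countably many values. Then (i) holds. Moreover, (9) implies $\gamma(2\pi k)\le e^{-(2\pi k)^2}$.

Let $k_1<k_2<\dots$ be all positive integers with $\|k\theta_0-\sqrt2\|\le k^{-9/4}$. They include all solutions of (9). Put $t_j=2\pi k_j$. If $k<k'$ are two of these integers, then
$$(k'-k)\sqrt2=k'(\sqrt2-k\theta_0)-k(\sqrt2-k'\theta_0).$$
Since $\|q\sqrt2\|\ge1/(4q)$ for all integers $q\ge1$, we get
$$\frac1{4k'}\le\|(k'-k)\sqrt2\|\le2k'k^{-9/4}.$$
Thus $k'^2\ge k^{9/4}/8$, and so $k_{j+1}/k_j\to\infty$.

Suppose that $t$ is large and $\gamma(t)<t^{-5}$. Then $t=2\pi k+O(t^{-5/2})$ for an integer $k$ with $\|k\theta_0-\sqrt2\|=O(k^{-5/2})$. Consequently,
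$$t=t_j+O(t_j^{-5/2})\quad\text{for some } j.\tag{10}$$

*Step 2: the intervals.* A direct computation gives $\operatorname{Re}\big(R(\kappa,\theta)\overline{R(a,\theta)}\big)=1-Q(\kappa,a,\theta)$, where
$$Q(\kappa,a,\theta)=\frac{2\theta^2(\kappa-a)^2}{(\theta^2+\kappa^2)(\theta^2+a^2)}.$$
Fix $M\ge1$ such that, for all $\theta\in[1,2]$ and $\kappa,a\in[-1,K+1]$,
$$4M^{-2}(\kappa-a)^2\le Q(\kappa,a,\theta)\le2(\kappa-a)^2.\tag{11}$$

We claim that there are $a_l\in(-1,K+1)$ and $h_l\in(0,1/2]$, $l\ge1$, such that
$$\begin{aligned}\kappa\in F&\ \Longrightarrow\ |\kappa-a_l|\le h_l\ \text{ for infinitely many } l,\\ \kappa\notin F&\ \Longrightarrow\ |\kappa-a_l|\ge Mh_l\ \text{ for all large } l.\end{aligned}\tag{12}$$

Write $F$ as the intersection of a decreasing sequence of nonempty open subsets of $(-1,K+1)$, and let $O$ be one of them. For each integer $p$ consider the compact set of points whose distance from $R^1\setminus O$ lies in $[2^{-p-1},2^{-p}]$. It is empty for all sufficiently negative $p$. Cover it by finitely many intervals centred in it, of radius $\min\{1/2,\,2^{-p-2}/M\}$.

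Together these intervals cover $O$. Their $M$-fold enlargements lie in $O$, and each point belongs to only finitely many of the enlargements. Now list the intervals obtained from all the open sets, keeping repetitions. A point of $F$ is covered at least once for each open set. A point outside $F$ belongs to only finitely many of the open sets. This proves (12).

*Step 3: the frequencies.* Choose $j_0$ so that $k_{j_0}\ge8$ and $k_{j+1}\ge2k_j$ for $j\ge j_0$. Put $\delta_j=2k_j/k_{j+1}+2/k_j$, so that $\delta_j\to0$. For any 1-Lipschitz functions $\varphi_j:[1,2]\to R^1$ there is $\theta\in(1,2)$ with
$$\|k_j\theta-\varphi_j(\theta)\|\le\delta_j,\qquad j\ge j_0.\tag{13}$$
Indeed, start from $\theta^{(j_0-1)}=3/2$. Choose $\theta^{(j)}$ within $1/k_j$ of $\theta^{(j-1)}$ so that $k_j\theta^{(j)}-\varphi_j(\theta^{(j-1)})$ is an integer. All these points lie in $[5/4,7/4]$. Their limit $\theta$ satisfies $|\theta-\theta^{(j-1)}|\le2/k_j$ for all $j\ge j_0$, and (13) follows.

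Select indices $j_0\le j(1)<j(2)<\dots$ such that $k_{j(l)}$ satisfies (9) and
$$\delta_{j(l)}+t_{j(l)}^{-1/2}\le h_l^2/l.\tag{14}$$
We apply (13) twice, each time with $\varphi_j=0$ for the unselected indices.

* To obtain $\theta_1$, take $\varphi_{j(l)}(\theta)=-\pi^{-1}\arctan(a_l/\theta)$.
* To obtain $\theta_2$, take constants $\varphi_{j(l)}$ with $2\cos2\pi\varphi_{j(l)}=1-3h_l^2$.

At $t=t_{j(l)}$ we then have
$$e^{i\theta_1t}=\overline{R(a_l,\theta_1)}+O(\delta_{j(l)}),\qquad2\cos\theta_2t=1-3h_l^2+O(\delta_{j(l)}).$$
At an unselected instant $t_j$ we have $2\cos\theta_2t_j=2+O(\delta_j)$. The function $s$ is Lipschitz in $t$, uniformly in $\kappa$. Hence, for $t$ as in (10) and $j\to\infty$,
$$\begin{aligned}s(\kappa,t)&=3h_l^2-Q(\kappa,a_l,\theta_1)+o(h_l^2)&&\text{if } j=j(l),\\ s(\kappa,t)&\le-1+o(1)&&\text{if } j \text{ is unselected}.\end{aligned}$$
In the first case (14) also gives $t^{-1/2}=o(h_l^2)$.

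If $\kappa\in F$, then (11) and (12) give $s(\kappa,t_{j(l)})\ge(1-o(1))h_l^2$ for infinitely many $l$. This proves (ii).

If $\kappa\in[0,K]\setminus F$, they give $Q(\kappa,a_l,\theta_1)\ge4h_l^2$ for all large $l$. Thus $s(\kappa,t)\le-t^{-1/2}$ for all large $t$ of the form (10). This proves (iii). □

### 3.3 The linear-quadratic problem

Let $E\subset(0,2\lambda]$ be a $G_\delta$ set. Apply Lemma 1 with $F=E+2$ and $K=2\lambda+2$.

The state consists of real variables $z,w_4$ and complex variables $y,w_0,\dots,w_3$, so its real dimension is 12. The control set is (7). The controlled equations are
$$\dot z=\lambda z+u_3,\qquad\dot y=-(1+2i\theta_1)y+u_1,\qquad z(0)=y(0)=0.$$
The other variables are
$$w_0=e^{i(\theta_0t-2\pi\sqrt2)},\quad w_1=e^{(-1+i\theta_1)t},\quad w_2=e^{(-1+i\theta_2)t},\quad w_3=e^{it},\quad w_4=1.$$
They solve a diagonal linear system $\dot w=Ww$. Introduce the real-linear functions
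$$c=2i\theta_1w_1,\qquad\Gamma=2w_4-\operatorname{Re}w_3-\operatorname{Re}w_0,\qquad d=-\operatorname{Re}w_1-2\operatorname{Re}w_2-\Gamma.$$
Along the trajectory, $\Gamma=\gamma(t)$. Define
$$g=-\tfrac12\big[z^2+|y-\bar c|^2+(u_1-d)^2+(u_2+\Gamma)^2+u_3^2+|w|^2\big].\tag{15}$$
This form is negative definite. The zero control has a bounded trajectory, so the problem belongs to $\mathcal L(\lambda)$. In view of Section 3.1 it suffices to consider $0<\rho\le2\lambda$.

*Optimality.* If $u_3>0$ on a set of positive measure, then $z(t)\ge\alpha e^{\lambda t}$ for some $\alpha>0$ and all large $t$. Hence $J_\rho(u)=-\infty$. Otherwise $u_1=u_3=0$ almost everywhere, $z\equiv y\equiv0$, and
$$J_\rho(u)-J_\rho(0)=-\int_0^\infty e^{-\rho t}\big(\gamma u_2+\tfrac12u_2^2\big)\,dt.$$
So $u_*\equiv0$ is the unique optimal control.

*The adjoint system.* Let $\xi_z$ be the multiplier of $z$. Represent the multiplier of $y$ by a complex number $\eta$, with the pairing $\operatorname{Re}(\eta y)$. Along the optimal pair, (4) gives
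$$\dot\xi_z=(\rho-\lambda)\xi_z,\qquad\dot\eta=(\rho+1+2i\theta_1)\eta-2i\theta_1e^{(-1+i\theta_1)t}.$$
Put $\kappa=\rho+2$. By (8), the general solution is
$$\xi_z=-C_1e^{(\rho-\lambda)t},\qquad\eta=(1+R(\kappa,\theta_1))e^{(-1+i\theta_1)t}+C_2e^{(\rho+1+2i\theta_1)t},$$
with real $C_1$ and complex $C_2$.

The multiplier of $w$ enters neither these equations nor the maximum condition. Its equation has a bounded solution, because $g_w$ is bounded along the optimal pair, $|e^{Wt}|\le1$ and $\rho>0$.

*The maximum condition.* The increment of $H$ between the controls $0$ and $u$ is
$$\sigma u_1-\gamma u_2+\xi_zu_3-\tfrac12|u|^2,$$
where
$$\sigma(t)=\operatorname{Re}\eta+d=e^{-t}s(\kappa,t)-\gamma(t)+\operatorname{Re}\big(C_2e^{(\rho+1+2i\theta_1)t}\big).$$
By scaling $u$ towards zero, we see that the increment is nonpositive on $U$ if and only if its linear part is nonpositive on the cone $\{u\ge0,\ u_1^2\le u_2u_3\}$. Let $\sigma^+=\max\{\sigma,0\}$. Then (5) is equivalent to
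$$C_1\ge0,\qquad(\sigma^+(t))^2\le4C_1\gamma(t)e^{(\rho-\lambda)t}\quad\text{for all } t\ge0.\tag{16}$$
For necessity, test the vectors $(\tau,\tau^2,1)$ with $\tau\ge0$, and use continuity in $t$. For sufficiency, use $2\sqrt{\gamma|\xi_z|u_2u_3}\le\gamma u_2+|\xi_z|u_3$.

If $C_2\ne0$, then $\sigma(t)\ge|C_2|e^{(\rho+1)t}-7$ at arbitrarily large times, which contradicts (16). So we must take $C_2=0$.

Let $\rho\in E$. At the large times given by Lemma 1(ii),
$$\sigma(t)\ge e^{-t}t^{-1/2}-e^{-t^2}\ge e^{-2t}.$$
The right-hand side of (16) is at most $4C_1e^{(\rho-\lambda)t-t^2}$ at these times. Hence (16) fails for every $C_1$, and the rate is abnormal.

Let $\rho\notin E$. By Lemma 1(iii), $\sigma(t)\le0$ for all large $t$. On the remaining compact interval $\gamma$ has a positive minimum, so (16) holds for large $C_1$. Moreover, $e^{-\rho t}\xi_z=-C_1e^{-\lambda t}$, while the other multipliers and $x_*$ are bounded. This gives (6) and completes the proof of Theorem 1. □

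In this problem the Cauchy-type integral of [2] converges absolutely for all $\rho\in(\lambda,2\lambda]$, since $g_x$ is bounded along $x_*$. Its convergence therefore does not distinguish the normal rates from the abnormal ones.

### 3.4 The polynomial problem

Replacing $f$ by $\lambda f$ multiplies the abnormal set by $\lambda$, so we may assume $\lambda=1$.

The state consists of real variables $z,p,\theta_0,\theta_1,\theta_2$ and complex variables $w_0,\dots,w_3$. For $u\in[0,1]$ let
$$\dot z=(1+7p)z-z^3+u,\qquad\dot p=-p^2,\qquad\dot w_3=iw_3,$$
$$\dot w_j=i\theta_jw_j,\qquad\dot\theta_j=0\qquad(j=0,1,2).$$
The utility is $g=-z^3+cz+du$, where now
$$c=2p^6\theta_1\operatorname{Im}w_1,\qquad d=-p^6(\operatorname{Re}w_1+2\operatorname{Re}w_2)-2+\operatorname{Re}w_3+\operatorname{Re}w_0.$$
In real coordinates these are polynomials with integer coefficients. The convex domain
$$G=\{|z|<4,\ \ 0<p<1,\ \ |w_j|<2,\ \ 1<\theta_j<2\}$$
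is bounded and invariant.

Consider two trajectories in $G$ with the same control. The differences $|\Delta p|$ and $|\Delta\theta_j|$ do not increase, and $|\Delta w(t)|\le|\Delta w(0)|+2t|\Delta\theta|$. Since $p(t)\le1/(1+t)$,
$$\frac d{dt}|\Delta z|\le\Big(1+\frac7{1+t}\Big)|\Delta z|+28|\Delta p|.$$
Thus $|\Delta x(t)|\le C(1+t)^7e^t|\Delta x(0)|$, and the problem belongs to $\mathcal B(1)$.

Let $E\subset(0,1]$ be a $G_\delta$ set. Take $\theta_0,\theta_1,\theta_2$ from Lemma 1 with $F=1-E$ and $K=1$. Complete the initial state by
$$z(0)=0,\quad p(0)=\tfrac12,\quad w_0(0)=e^{-2\pi\sqrt2\,i},\quad w_1(0)=w_2(0)=w_3(0)=1.$$
Then $p=1/(t+2)$ and
$$c=2\theta_1p^6\sin\theta_1t,\qquad d=-p^6(\cos\theta_1t+2\cos\theta_2t)-\gamma(t).$$
By Section 3.1 it suffices to consider $0<\rho\le1$. Put $\kappa=1-\rho$.

*Optimality.* For every control, $z$ is nonnegative and bounded, and $\int_0^\infty e^{-\rho t}\dot z\,dt=\rho\int_0^\infty e^{-\rho t}z\,dt$. Eliminating $z^3$ by means of the state equation, we obtain
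$$J_\rho(u)=-\int_0^\infty e^{-\rho t}\big[(\kappa+7p-c)z+(1-d)u\big]\,dt.$$
Here $c\le4p^6<7p$ and $d\le3p^6<1$. So $u_*\equiv0$, with $z\equiv0$, is the unique optimal control.

*Normality.* The multiplier of $z$ satisfies $\dot\xi_z=-(\kappa+7p)\xi_z-c$. Condition (5) means that $\xi_z+d\le0$ for all $t$. The other multipliers enter neither relation. Their equations are homogeneous along the optimal pair, so they can be taken equal to zero.

The substitution $\xi_z=p^7\eta$ gives
$$\dot\eta=-\kappa\eta+(t+2)\operatorname{Re}(2i\theta_1e^{i\theta_1t}),$$
whence
$$\eta=\operatorname{Re}\Big[2i\theta_1e^{i\theta_1t}\Big(\frac{t+2}{\kappa+i\theta_1}-\frac1{(\kappa+i\theta_1)^2}\Big)\Big]+Ce^{-\kappa t}.$$
By (8),
$$\xi_z+d=p^6s(\kappa,t)-\gamma(t)+p^7\big(b(t)+Ce^{-\kappa t}\big),\tag{17}$$
where $|b(t)|\le2$ and $b$ does not depend on $C$.

Let $\rho\in E$ and fix any $C$. At the times given by Lemma 1(ii), expression (17) is at least $p^6(t^{-1/2}-O(t^{-1}))-e^{-t^2}$. This is positive for large $t$, so the rate is abnormal.

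Let $\rho\notin E$. In both alternatives of Lemma 1(iii), expression (17) with $C=0$ is negative for all $t$ beyond some $T$. A sufficiently negative $C$ makes it negative on $[0,T]$ as well. Since $\xi_z=O(p^6)$, conditions (6) hold. Theorem 2 is proved. □

## 4 General growth rates and scalar controls

Theorems 1 and 2 correspond to $r=1$ and $r=0$ in (1). The same phenomenon occurs for all values of the growth parameters with $\lambda>0$.

**Corollary 1.** *Let $\lambda>0$ and $\mu,r\ge0$. Define $\rho_0$ by (1), and let $E\subset(0,\rho_0]$ be a $G_\delta$ set. There are a problem with $f=Ax+Bu+h(t)$ and an admissible pair satisfying (A1)–(A3) with these $\lambda,\mu,r$, such that for every $\rho\in(0,\rho_0]$ this pair is the unique optimal one, and it is normal if and only if $\rho\notin E$.*

**Proof.** Use the problem of Section 3.3 with $K=\rho_0+2$. Add a state $v$ with $\dot v=\mu e^{\mu t}$, $v(0)=1$. Restrict the state to the invariant domain $|y|<2$, $|w_j|<2$. In (15) replace $z^2/2$ by
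$$\Phi=(1+z^2+v^2)^{r/2}\big(\sqrt{1+z^2}-1\big).$$
We have $|\nabla\Phi|\le C(1+|x|^r)$ and $|e^{At}|\le e^{\lambda t}$. So (A1)–(A3) hold for $u_*\equiv0$.

If $u_3$ is not almost everywhere zero, then $\Phi\ge\alpha e^{\rho_0t}$ for some $\alpha>0$ and all large $t$. Hence $J_\rho(u)=-\infty$ for $\rho\le\rho_0$. Both $\Phi$ and $\nabla\Phi$ vanish at $z=0$, so the rest of the argument is unchanged. □

In the lower half of the range of Theorem 1 the curved control set (7) is not needed.

**Corollary 2.** *Every $G_\delta$ subset $E$ of $(0,1)$ is the abnormal set of a problem in $\mathcal L(1)$ with $U=[0,1]$.*

**Proof.** Apply Lemma 1 to $F=1-E$ and $K=1$. Consider the tracking problem
$$\dot z=z+u,\qquad z(0)=0,\qquad g=-\tfrac12(z-c(t))^2-\tfrac12(u-d(t))^2,$$
$$c=2\theta_1\sin\theta_1t,\qquad d=-\cos\theta_1t-2\cos\theta_2t-t^6\gamma(t).$$
The functions $c,d$ are linear outputs of a system $\dot w=Ww$ with purely imaginary spectrum. Adjoining $w$ to the state and adding $-|w|^2$ to $g$ puts the problem in $\mathcal L(1)$.

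Rates above 2 are normal by Section 3.1. For $\rho\le2$ only the zero control has a finite value. With $\kappa=1-\rho$, the adjoint equation is $\dot\xi_z=-\kappa\xi_z-c$. By (8), the maximum condition becomes
$$s(\kappa,t)-t^6\gamma(t)+Ce^{-\kappa t}\le0\qquad\text{for all } t\ge0.$$
For $1\le\rho\le2$ it holds with $C=-3$. For $\rho<1$, Lemma 1 shows as before that it holds for some $C$ exactly when $\rho\notin E$. □

## 5 Periodic processes

The optimal trajectories above involve several frequencies. We now show that a periodic process, and in particular a steady state, cannot behave in this way.

Call a periodic control *piecewise analytic* if its period splits into finitely many intervals, on each of which the control agrees with a function analytic near the closure of that interval.

We use the o-minimality of the real field with restricted analytic functions and exponentiation [7]. That is, every subset of the line defined by a first-order formula in this structure is a finite union of points and intervals. The removal of nonpositive eigenvalues below follows an idea from the termination theory of linear programs [13].

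**Proposition 1.** *Let $f,g$ be polynomials in $(x,u)$, and let $U$ be semialgebraic. Let $(x_*,u_*)$ be a $T$-periodic admissible pair with piecewise analytic control. For every $\bar\rho>0$, the rates in $(0,\bar\rho]$ at which this pair is normal form a finite union of points and intervals.*

**Proof.** Solutions of (4) on $[0,T]$ are affine in $\xi(0)$. The coefficients of this affine dependence are piecewise analytic in $t$ and analytic in $\rho$.

Let $D_\rho\subset R^{n+1}$ be the set of vectors $(1,\xi(0))$ for which (5) holds on $[0,T]$, except possibly at the partition points. This set is convex. The map $(1,\xi(0))\mapsto(1,\xi(T))$ extends to an invertible linear map $M_\rho$. Both $D_\rho$ and $M_\rho$ are definable in the above structure, jointly in $\rho\in(0,\bar\rho]$. By periodicity, the pair is normal if and only if
$$M_\rho^kv\in D_\rho\quad\text{for some } v\text{ and all integers } k\ge0.\tag{18}$$

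Let $\nu$ be an eigenvalue of $M_\rho$ that is not a positive real number. Choose $q\ge1$ with $\operatorname{Re}\nu^q\le0$. The polynomial $(X^q-\nu^q)(X^q-\bar\nu^q)$ vanishes at $\nu$ and has nonnegative coefficients. Multiply the $(n+1)$-th powers of these polynomials over all such $\nu$, and normalize the product $P$ by $P(1)=1$.

Then $P(M_\rho)v$ is a convex combination of iterates of $v$, so it also satisfies (18). It lies in the sum of the root subspaces of the positive eigenvalues. Hence in (18) we may assume that
$$v=v_0+\dots+v_n,\qquad(M_\rho-\nu_l)^{n+1}v_l=0,\qquad\nu_l>0.\tag{19}$$

For real $\tau$ put
$$v(\tau)=\sum_{l=0}^n\sum_{j=0}^n\binom{\tau}{j}\nu_l^{\tau-j}(M_\rho-\nu_l)^jv_l.$$
Then $v(k)=M_\rho^kv$ for integers $k\ge0$. The set $\{\tau:v(\tau)\in D_\rho\}$ is definable. If it contains all nonnegative integers, then by o-minimality it contains a right half-line. Conversely, if it contains a right half-line, then (18) holds with $v(k_0)$ in place of $v$, for a large integer $k_0$.

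Thus normality is equivalent to the existence of $\nu_l,v_l$ as in (19) such that $v(\tau)\in D_\rho$ for all large real $\tau$. This is a first-order condition on $\rho$, and o-minimality completes the proof. □

## 6 An illustrative economic example

The frequencies in Lemma 1 are not explicit. We conclude with an explicit model which has only two frequencies, $1$ and $\theta=\sqrt2$.

A firm makes an output $u_1$ from labour $u_2$ and a polluting input $u_3$. The technology is the Cobb–Douglas set (7). The output has unit price, and the wage is $\omega(t)=2-\cos t+\cos\theta t$. The pollutant stock $z$ reinforces itself. Employment has a damped cyclical after-effect, described by a complex variable $y$ whose value is seasonal. The problem is
$$\int_0^\infty e^{-\rho t}\Big[u_1-\omega(t)u_2+\operatorname{Re}(2i\theta e^{i\theta t}y)-\tfrac12\big(z^2+|y|^2+|u|^2\big)\Big]dt\to\max,$$
$$\dot z=z+u_3,\qquad\dot y=-(1+2i\theta)y+u_2,\qquad z(0)=y(0)=0.$$
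The dominating discount condition reads $\rho>2$. We consider $0<\rho\le2$.

Put $\chi(\rho)=2\arctan((\rho+1)/\theta)$. The adjoint equation for $y$ is
$$\dot\eta=(\rho+1+2i\theta)\eta-2i\theta e^{i\theta t}.$$
By (8), it has the bounded solution $\eta_0=(1+e^{i\chi})e^{i\theta t}$. The effective wage is therefore
$$\gamma_\rho(t)=\omega(t)-\operatorname{Re}\eta_0(t)=2-\cos t-\cos(\theta t+\chi(\rho))\ge0.$$

As in Section 3.3, a finite value requires $u_1=u_3=0$. Integrating the derivative of $e^{-\rho t}\operatorname{Re}(\eta_0y)$, we then find
$$J_\rho(u)=-\int_0^\infty e^{-\rho t}\big[\gamma_\rho u_2+\tfrac12(|y|^2+u_2^2)\big]dt.$$
So the unique optimal policy is not to produce.

The maximum condition in the direction $(0,1,0)$ forces $\eta=\eta_0$, since any other solution oscillates with exponentially growing amplitude. The price of pollution is $-\xi_z=Ce^{(\rho-1)t}$. By the argument leading to (16), it deters production if and only if $1\le4Ce^{(\rho-1)t}\gamma_\rho(t)$ for all $t\ge0$. Hence the rate $\rho\in(0,2]$ is abnormal exactly when
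$$\inf_{t\ge0}e^{(\rho-1)t}\gamma_\rho(t)=0.\tag{20}$$
Since $\theta$ is irrational, (20) holds for all $\rho\le1$.

On $(1,2]$, condition (20) defines a $G_\delta$ set. This set contains every $\rho$ for which $k\theta+\chi(\rho)/2\pi$ is an integer for some integer $k\ge0$. Such rates are dense, so the abnormal rates are residual in $(1,2]$.

On the other hand, $\chi$ is a diffeomorphism onto its image. By the Borel–Cantelli lemma, for almost every $\rho$ there is $c_1>0$ such that
$$\|k\theta+\chi(\rho)/2\pi\|\ge c_1(k+1)^{-2}\qquad\text{for all integers } k\ge0.$$
Taking $k$ nearest to $t/2\pi$, we obtain $\gamma_\rho(t)\ge c_2(1+t)^{-4}$ with $c_2>0$. For $\rho>1$ this excludes (20).

Thus the same optimal policy is supported by shadow prices for almost every $\rho\in(1,2]$, and by none for a residual set of rates in that interval. Adjoining the oscillators $e^{it}$ and $e^{i\theta t}$ makes the model autonomous and polynomial. Proposition 1 therefore does not extend to quasi-periodic processes with two frequencies.
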